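# Robust Metric Inequalities and the Integer Hull of the Γ-Robust Network Loading Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the network loading problem on undirected graphs with one capacity module, static splittable routing and Γ-robust demands. Claßen, Koster, Kutschka and Tahiri described its integer hull by tight robust metric inequalities, whose right hand sides are optimal values of the loading problem itself. We show that the ordinary robust metric inequalities and the connectivity inequalities, both separable in polynomial time, describe the integer hull up to a factor O(log τ/log log τ), where τ is the number of terminals. This holds for every Γ and for arbitrary nominal demands and deviations. The proof gives a randomized approximation algorithm with the same ratio, improving on the logarithmic ratio of tree embeddings. The factor is best possible for this relaxation, and it remains so after n^{1/3} rounds of Chvátal-Gomory cuts on networks with n nodes.

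**Keywords:** metric inequalities, network loading, robust optimization, integrality gap

## 1 Introduction

Link capacity in communication and transport networks is bought in whole modules, and usually before the traffic is known. The *Network Loading Problem* (NLP) asks for integer capacities of minimum cost that carry a given set of demands. In its Γ-robust version, based on the model of Bertsimas and Sim [6], any Γ demands may rise to their peak values at the same time. We consider static routing with splittable flows.

Avella et al. [3] described the integer hull of the NLP by tight metric inequalities. Claßen et al. [11] extended this to the Γ-robust setting. They showed that *robust metric inequalities* (RMIs) describe the linear relaxation in the capacity space, and that *tight* RMIs describe the integer hull. The first class can be separated in polynomial time. For the second class, a single right hand side already requires solving an instance of the robust NLP. Further facets, for several routing schemes, were found by Mattia and Poss [22]. These results do not bound the distance between the tractable inequalities and the integer hull.

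Bounds of this kind come from approximation algorithms. Mansour and Peleg [21] obtained a logarithmic ratio for the deterministic NLP from light spanners. Awerbuch and Azar [4] used tree embeddings, which give a logarithmic ratio by [14]. Gupta observed that tree embeddings also apply to uncertain demands (see [17]), and the argument carries over to integer capacities. To our knowledge, this O(log τ) ratio is the best published one for the Γ-robust NLP. For the approximability of dynamic routing, see [2].

For deterministic demands, inserting the spanners of Chechik and Wulff-Nilsen [9] into the method of [21] saves a factor log log τ. We do not regard that special case as new. These methods route each demand on one path, and in the robust problem this restriction alone can cost a factor Ω(log τ), even for Γ = 1 (Section 3). A sublogarithmic bound therefore has to preserve the splitting of flows.

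**Our contribution.** Let P_Γ be the integer hull, and let R_Γ be the polyhedron defined by the RMIs and the connectivity inequalities x(δ(S)) ≥ 1. For every instance of the model above, we prove

$$C\,\frac{\log\tau}{\log\log\tau}\;R_\Gamma\;\subseteq\;P_\Gamma\;\subseteq\;R_\Gamma$$

with an absolute constant C (Theorem 4.2). Thus a system that is separable in polynomial time implies all tight RMIs up to this factor. The proof is a randomized rounding algorithm. We also show that the order of the factor cannot be improved, even by n^{1/3} rounds of Chvátal-Gomory cuts (Theorem 5.1).

The main new tool is a rounding theorem that preserves split flows (Theorem 3.2). It builds on the 0-extension algorithms of [8, 13], but it also bounds the total length of the edges that receive capacity.

Section 2 fixes the model and lists the results we use. Section 3 proves the rounding theorem, and Section 4 derives the description of the integer hull. Section 5 contains the lower bound, and Section 6 concludes.

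## 2 The Γ-Robust Network Loading Problem

Let G = (V,E) be a connected undirected graph with n nodes. Each commodity k ∈ K has distinct ends s^k and t^k, a nominal demand d̄^k ≥ 0 and a deviation d̂^k ≥ 0. Several commodities may have the same ends. Let T be the set of all ends, called *terminals*, and let τ ≥ 16 be an upper bound on |T|. Logarithms are to base 2, all O-constants are absolute, and

$$\alpha:=\log\tau/\log\log\tau .$$

For an integer Γ ≥ 0 and g ∈ ℝ₊^K, define the *load*

$$N(g):=\sum_{k\in K}\bar d^kg^k+\max_{Q\subseteq K,\ |Q|\le\Gamma}\ \sum_{k\in Q}\hat d^kg^k .$$

The function N is monotone, subadditive and positively homogeneous. We delete every commodity whose unit vector has load zero.

A *routing* f splits each commodity among its s^k–t^k paths. Let f^k_e be the fraction of k on edge e, and write f_e = (f^k_e)_k and f^k = (f^k_e)_e. A capacity vector x *supports* f if N(f_e) ≤ x_e for all e. We allow walks, counting edges with multiplicity, since shortening walks to paths does not increase a load. By subadditivity, capacities may be installed separately for different commodities or different sections of the routes, and then added.

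Let Q_Γ be the set of vectors that support some routing, and let P_Γ := conv(Q_Γ ∩ ℤ^E). For lengths ℓ ∈ ℝ₊^E, let ℓ(u,v) be the shortest path distance, and put

$$b_\ell:=\min_{x\in Q_\Gamma}\ell x,\qquad \rho(\ell):=\min_{x\in P_\Gamma}\ell x .$$

We call ℓ a *metric* if ℓ(uv) = ℓ(u,v) for every edge uv.

**Theorem 2.1** (Claßen et al. [11]). *Together with nonnegativity, the RMIs ℓx ≥ b_ℓ describe Q_Γ, and the tight RMIs ℓx ≥ ρ(ℓ) describe P_Γ, where ℓ ranges over all metrics. RMIs can be separated in polynomial time.*

The *connectivity inequalities* are

$$x(\delta(S))\ge1\qquad\text{for all }S\subseteq V\text{ that separate the ends of some commodity.}\tag{1}$$

They follow by rounding up the RMIs of cut metrics, and they are separated by minimum cut computations. Let R_Γ := {x ∈ Q_Γ : x satisfies (1)}. Then P_Γ ⊆ R_Γ.

**Metric instances.** To round a vector with respect to given lengths ℓ, we may assume that G is complete and that ℓ is a positive metric. Indeed, edges of length zero can be contracted, since their capacity is free. Passing to the complete graph with the distances as lengths does not increase ℓx. An integer solution there maps back to G along shortest paths at the same cost. We make this assumption in the three results below, in Lemma 3.1, Theorem 3.2 and Lemma 4.1. A graph *on T* is a subgraph of the complete graph on T, and ℓ(H) is the total length of a graph H.

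**Theorem 2.2** (Light spanners [9]; see also [7]). *For every integer t ≥ 1, one can find in polynomial time a graph H on a given set of m nodes such that distances in H are at most 4t times the distances ℓ(u,v), and ℓ(H) is O(m^{1/t}) times the length of a minimum spanning tree of the set.*

**Theorem 2.3** (Steiner forests [1, 16, 15]). *For a set S of terminal pairs, the primal-dual algorithm finds a forest A(S) on T that connects every pair in S and has the following properties.*

*(a) ℓ(A(S)) ≤ 8ℓy for every y ∈ ℝ₊^E that satisfies (1) for the pairs in S.*

*(b) There are shares ξ^k(S) ≥ 0, k ∈ S, of sum at most ℓ(A(S)), such that the ends of k have distance at most 3ξ^k(S) after A(S∖{k}) is contracted in the complete graph on T.*

The constant 8 combines three factors of 2: the gap of the cut relaxation, the removal of non-terminals by shortcutting, and the ratio of the algorithm. Part (b) is the 3-strictness theorem of Fleischer et al. [15].

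**Theorem 2.4** (Prize-collecting clustering; Bateni et al. [5, Section 3, Lemmas 7 and 8]). *Given a graph with edge lengths and node potentials φ_v ≥ 0, one can find in polynomial time a forest Z of length at most 2Σφ_v and numbers ν_{S,v} ≥ 0, for node sets S and v ∈ S, with the following properties.*

*(a) Σ_S ν_{S,v} = φ_v for every node v.*

*(b) For every edge e, the sum of all ν_{S,v} with e ∈ δ(S) is at most the length of e.*

*(c) Nodes u and v are connected in Z if there are sets S, S′, both containing u and v, with ν_{S,u} > 0 and ν_{S′,v} > 0.*

Running times count arithmetic on reals, and draws of uniform or exponential random variables, at unit cost.

## 3 Rounding Split Flows

We first show why single paths are insufficient, using the diamond graphs of [19]. Let G₀ be one edge, and obtain G_m from G_{m−1} by replacing each edge by two parallel paths of two edges. For 1 ≤ j ≤ L, the graph G_L arises from G_{L−j} by replacing each edge by a copy of G_j. Give each such copy a commodity between its two poles, with d̄ = 0 and d̂ = 2^j. Take Γ = 1 and unit lengths. The poles are joined by 2^j edge-disjoint paths, so the all-ones vector is feasible, at cost 4^L.

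Now suppose that every commodity uses one path. The paths of the commodities with deviation 2^j connect all (2·4^{L−j}+4)/3 nodes of G_{L−j}. They therefore cross at least (2/3)4^{L−j} copies of G_j from pole to pole, and use at least (2/3)4^{L−j}2^j edges. An edge used for all j in a set J has load at least Σ_{j∈J}2^{j−1}. Summing over j gives a cost of at least L4^L/3. Since G_L has at most 4^L nodes, the loss is Ω(log τ).

To keep flows split, we map all nodes to terminals and transport the whole routing along this map. The following lemma supplies the maps. It combines the random radii of [8, 13, 14] with correlated sampling as in [20]. Part (c) resembles the cluster count in [23].

Let p := 4 log τ and β ≥ 2. Draw θ uniformly from [0,1) and put r_i := β^{i+θ} for i ∈ ℤ. Independently, draw i.i.d. exponential variables X_c, c ∈ T, of rate 1, conditioned on all of them lying in [τ^{−2}, τ²]. Define

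$$h_i(v):=\arg\min_{c\in T}\ X_c\,\max\{r_i,\ell(v,c)\}^p .$$

We call (r_i, h_i)_{i∈ℤ} a *center system of ratio β*.

**Lemma 3.1.** *A center system of ratio β has the following properties.*

*(a) If ℓ(v,T) ≤ r_i, then ℓ(v,h_i(v)) ≤ 2r_i.*

*(b) For all v, v′ ∈ V,*

$$\mathbb E\sum_{i:\ r_i\ge\ell(v,T)}r_i\,\mathbf 1[h_i(v)\ne h_i(v')]\ \le\ 6\,\ell(v,v')\,\frac{\log\tau}{\log\beta}.$$

*(c) For fixed θ, i, u ∈ V and s > 0, the set Y = {h_i(v) : ℓ(u,v) ≤ s} satisfies 𝔼|Y|² ≤ 4exp(4ps/r_i).*

*Proof.* A terminal nearest to v has score at most τ²r_i^p. Hence the winner is within distance τ^{4/p}r_i = 2r_i, which proves (a). The conditioning event has probability at least 1 − 2/τ ≥ 1/2. It therefore suffices to prove (b) and (c) for unconditioned variables, with half the stated bounds.

For (b), put ε := ℓ(v,v′) and

$$w_c(r):=\left(\frac r{\max\{r,\ell(v,c)\}}\right)^p,\qquad Z(r):=\sum_{c\in T}w_c(r),$$

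and define w′_c in the same way for v′. At radius r, the center of v minimizes X_c/w_c(r). For r > ε, the triangle inequality shows that both w_c(r) and w′_c(r) lie in [w_c(r−ε), w_c(r+ε)]. Thus c is the center of both nodes whenever

$$X_c/w_c(r-\varepsilon)<X_{c'}/w_{c'}(r+\varepsilon)\qquad\text{for all }c'\ne c.$$

This event has probability at least w_c(r−ε)/Z(r+ε). So the two centers differ with probability at most

$$1-\frac{Z(r-\varepsilon)}{Z(r+\varepsilon)}\ \le\ \ln Z(r+\varepsilon)-\ln Z(r-\varepsilon).$$

Let r* := ℓ(v,T). For r > r* we have 1 ≤ Z(r) ≤ τ. Averaging over θ turns a sum over the radii r_i into an integral against dr/(r ln β). The expectation in (b) is therefore at most

$$\frac1{\ln\beta}\left(\varepsilon+\int_{r^*+\varepsilon}^\infty\big(\ln Z(r+\varepsilon)-\ln Z(r-\varepsilon)\big)\,dr\right)\le\frac{\varepsilon(1+2\ln\tau)}{\ln\beta}\le 3\varepsilon\frac{\log\tau}{\log\beta},$$

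because the integral telescopes.

For (c), moving from u to v changes each score by a factor of at most (1+s/r_i)^p. Hence every c ∈ Y has a score at u that is at most Λ := exp(2ps/r_i) times the least score at u. The scores at u are independent exponential variables. Let Z be their total rate and m their minimum. Given m and the minimizer, the other scores exceed m by independent exponential variables. The number of other scores below Λm is thus a sum of independent indicators with mean at most (Λ−1)mZ. Since mZ is exponential of rate 1,

$$\mathbb E|Y|^2\le1+3(\Lambda-1)+2(\Lambda-1)^2\le2\Lambda^2.\qquad\square$$

**Theorem 3.2.** *Let x support a routing f, and let F be a forest on T that connects the ends of every commodity. A randomized polynomial time algorithm finds an integer vector z that supports some routing and satisfies*

$$\mathbb E\,\ell z\ \le\ O(\alpha)\,\ell x+2^{O(\log^{3/4}\tau)}\,\ell(F).$$

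*Proof.* Increasing τ to a constant, we assume M := log^{1/4}τ ≥ 3. Put B := 2^{M³}, so that log τ/log B = M. Draw independently

- an *outer* center system (R_j, g_j) of ratio B,
- an *inner* center system (r_i, h_i) of ratio M, and
- a uniform number σ ∈ [1,2].

Put s_i := r_i/M.

**Groups and levels.** For a commodity with ends a and b, let j(a,b) be the least j with g_j(a) = g_j(b). It exists because g_j is constant on T for large j, and separates a from b when 4R_j < ℓ(a,b). The *group* γ = (j,c) consists of the commodities with j(a,b) = j and g_j(a) = c. We consider only nonempty groups, and write T_γ for the set of ends in γ. Define

$$I_j:=\{i:\ R_j/(B\tau^4)\le s_i\le R_j/3\},\qquad \eta_j:=R_j/(2B\tau^5).$$

The interval I_j has O(log τ) elements. Its least element i⁻ and greatest element i⁺ satisfy

$$s_{i^-}\le MR_j/(B\tau^4),\qquad R_j\le3Ms_{i^+}.\tag2$$

Let ψ_γ(v) be the distance from v to T_γ after every terminal in T has been joined, by edges of length zero, to all nodes within distance η_j of it. A simple path uses at most 2τ of these edges, so

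$$\psi_\gamma(v)\le\ell(v,T_\gamma)\le\psi_\gamma(v)+s_i\qquad(i\in I_j).$$

Moreover, |ψ_γ(v) − ψ_γ(v′)| ≤ ℓ(v,v′), and ψ_γ(v) = ψ_γ(v′) if both nodes are within η_j of the same terminal.

If g_j(v) = c, the *level* i(v) of v in γ is the least i ∈ I_j with ψ_γ(v) ≤ σs_i. If there is no such i, or if g_j(v) ≠ c, put i(v) := ∞. For i ∈ I_j with i ≥ i(v), Lemma 3.1(a) gives

$$\ell(v,T_\gamma)\le3s_i\le\min\{r_i,R_j\},\qquad\ell(v,h_i(v))\le2r_i,\qquad\ell(v,c)\le2R_j.\tag3$$

Within group γ, we regard ∞ as the successor of i⁺ and put h_∞(v) := c. The *image* of v is h_{i(v)}(v).

**The new routing.** Consider an edge e = vv′ of length ε. Let m be the least element of I_j ∪ {∞} that is at least i(v) and i(v′) and, if finite, satisfies s_m ≥ ε. Let W_γ(e) be the walk

$$h_{i(v)}(v),\ \dots,\ h_m(v),\ h_m(v'),\ \dots,\ h_{i(v')}(v'),$$

which passes through all intermediate levels. Steps between equal nodes are omitted. By (3), its length is O(r_m) if m is finite, and it is always O(MR_j).

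A commodity of γ with ends a and b takes a direct *end edge* from a to the image of a. It then follows its old flow, with every edge e replaced by W_γ(e). Finally, it takes an end edge from the image of b to b.

Let 𝒲(e) be the set of *distinct* walks W_γ(e) over all groups. For each e and each W ∈ 𝒲(e), install capacity x_e along W, with multiplicity. Call the resulting vector y and its support H. By monotonicity and subadditivity of N, the vector y supports the routes apart from their end edges.

For each pair {a,b}, let N_{ab} be the load of the indicator vector of the commodities with these ends. Install ⌈N_{ab}⌉ on the two end edges of the pair. Let z be the sum of these capacities and ⌈y⌉. Then z supports the new routing, and ℓ⌈y⌉ ≤ ℓy + ℓ(H). It remains to bound ℓy, ℓ(H) and the cost of the end edges.

**The cost of y.** We show that the walks in 𝒲(e) have expected total length O(αε). This gives 𝔼ℓy = O(α)ℓx.

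A walk of positive length has an end of finite level. We count the walks with i := i(v) ≤ i(v′) and i finite; the opposite order is symmetric. Then c = g_j(v), so each j contributes at most one group. We write ψ for ψ_γ. In Cases 2 to 4 we assume g_j(v′) = g_j(v).

*Case 1: g_j(v′) ≠ g_j(v).* The walk has length O(MR_j), and R_j ≥ ℓ(v,T) by (3). Lemma 3.1(b) for the outer system bounds the expected total by O(M²ε).

*Case 2: ε > s_i.* Then ψ(v′) ≤ 2s_i + ε < 3ε. Let i* be the least integer with s_{i*} ≥ 3ε. If i* ∈ I_j, then m ≤ i*. Otherwise s_{i⁺} < 3ε, and R_j ≤ 9Mε by (2). In both situations the walk has length O(M²ε).

This case requires R_j < Bτ⁴ε, so it occurs for only O(M) values of j with R_j > ε. The values with R_j ≤ ε contribute Σ_j O(MR_j) = O(Mε). The total is O(M³ε).

*Case 3: ε ≤ s_i and i(v′) > i.* Then

$$\psi(v)\le\sigma s_i<\psi(v')\le3s_i.\tag4$$

Since M ≥ 3, the level m is the successor of i. The walk has length O(M²s_i), where we use (2) if m = ∞.

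Fix all random choices except σ. For given j, at most one i has s_i ∈ [ψ(v′)/3, ψ(v′)). For this i, condition (4) holds with probability at most ε/s_i. So each j contributes O(M²ε) in expectation.

Let ζ := ε + ℓ(v,T). Since ψ(v) ≠ ψ(v′), we have ζ > η_j. By (3), ζ ≤ 4s_i ≤ 2R_j. Hence ζ/2 ≤ R_j < 2Bτ⁵ζ, which leaves O(M) values of j. The expected total is O(M³ε).

*Case 4: ε ≤ s_i and i(v′) = i.* The walk is the single edge h_i(v)h_i(v′). It has length at most 5r_i, and r_i ≥ ℓ(v,T). It depends on i but not on the group, so it is counted only once for each i. Lemma 3.1(b) for the inner system bounds the expected total by O(ε log τ/log M) = O(αε).

Since M³ = O(α), the four cases prove the claim.

**The length of H.** For γ = (j,c) and i ∈ I_j, let U_{γ,i} be a maximal subset of T_γ whose pairwise distances exceed s_i, chosen by a fixed rule. For u ∈ U_{γ,i}, put

$$Y(u,i):=\{c\}\cup\{h_i(v),h_{i+1}(v):\ \ell(u,v)\le5s_i\}.$$

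By (2) and (3), every edge of a walk of γ joins two nodes of some Y(u,i) and has length O(M²s_i). The sets U_{γ,i} do not depend on the exponential variables of the inner system. Conditioned on all other choices, Lemma 3.1(c) gives 𝔼|Y(u,i)|² = O(exp(20p/M)) = 2^{O(M³)}. Therefore

$$\mathbb E\,\ell(H)\le2^{O(M^3)}\ \mathbb E\sum_{\gamma=(j,c)}\ \sum_{i\in I_j}s_i\,|U_{\gamma,i}|.\tag5$$

Fix j and i ∈ I_j. Let n_j be the number of edges of F whose ends have different values of g_j. Delete these edges, and call the remaining components *pieces*. A piece meets T_{(j,c)} for at most one c. If it meets such a set, then either it is incident with a deleted edge, or it is a whole component of F. In the latter case it contains two nodes separated by g_{j−1}. Thus at most 2n_j + n_{j−1} pieces meet these sets.

Suppose that a piece C contains q nodes of U_{γ,i}. Walking around the tree C shows that

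$$qs_i\le s_i+2\sum_{e\in C}\min\{\ell(e),s_i\}.$$

Edges shorter than R_j/τ contribute at most R_j to the last sum. Consequently,

$$\sum_c s_i|U_{(j,c),i}|\le3R_j(2n_j+n_{j-1})+2\sum_{e\in F:\ R_j\le\tau\ell(e)}\min\{\ell(e),R_j\}.$$

Now sum over j. Lemma 3.1(b) gives 𝔼Σ_j R_j n_j = O(M)ℓ(F), so the first term contributes O(BM)ℓ(F) in expectation. The second term contributes O(M)ℓ(F). Since |I_j| = O(log τ), inequality (5) yields 𝔼ℓ(H) ≤ 2^{O(M³)}ℓ(F).

**The end edges.** Let j = j(a,b). Both a and b have level i⁻. By (2) and (3), their end edges have length at most 2M²R_{j−1}/τ⁴. Since g_{j−1} separates a and b, Lemma 3.1(b) gives 𝔼R_{j(a,b)−1} = O(M)ℓ(a,b).

Every a–b flow has length at least ℓ(a,b). Hence

$$N_{ab}\,\ell(a,b)\le N\Big(\sum_e\ell(e)f_e\Big)\le\ell x .$$

Also ℓ(a,b) ≤ ℓ(F). There are at most τ² pairs, so all end edges together cost O(ℓx + ℓ(F)) in expectation.

Finally, there are at most τ² groups with O(log τ) levels each, so the construction takes polynomial time. □

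## 4 The Integer Hull

Theorem 3.2 is useful when F is much shorter than ℓx. We obtain such a forest for the commodities with large deviations by moving their ends to nearby hubs. Write D^k := ℓ(s^k,t^k). The first half of the next proof is the sample-and-augment argument of Gupta et al. [18], measured against a fractional solution.

**Lemma 4.1.** *Let K′ ⊆ K, let μ > 0, and let w^k > 0 for k ∈ K′. Suppose that y, q^k ∈ ℝ₊^E satisfy y + q^k ≥ f^k for some routing f and all k ∈ K′. Put Φ := μℓy + Σ_k w^k ℓq^k. A randomized polynomial time algorithm finds a forest F on T and hubs a^k, b^k ∈ T such that, with Δ^k := ℓ(s^k,a^k) + ℓ(b^k,t^k),*

*(a) a^k and b^k are equal or connected in F;*

*(b) either a^k = b^k = s^k, or Δ^k ≤ D^k/2;*

*(c) 𝔼[μℓ(F) + Σ_k w^kΔ^k] = O(Φ).*

*Proof.* For the sampling step, merge commodities with the same ends by adding their weights and taking the weighted averages of q^k and f^k. Put each k into a set S independently with probability min{1, w^k/μ}, and let F′ := A(S). The vector y + Σ_{k∈S}q^k satisfies (1) for S. Theorem 2.3(a) gives 𝔼μℓ(F′) ≤ 8Φ.

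Contract the components of F′ in the complete graph on T, and let L^k be the resulting distance between the ends of k. It is zero for k ∈ S. For w^k < μ, Theorem 2.3(b) and independence give

$$w^k\,\mathbb E L^k\le3w^k\,\mathbb E[\xi^k(S)\mid k\in S]=3\mu\,\mathbb E\big[\xi^k(S)\mathbf 1[k\in S]\big].$$

Summing over k, we obtain 𝔼Σ_k w^kL^k ≤ 24Φ.

Apply Theorem 2.4 to the contracted graph, giving each component C the potential ℓ(C). Let F := F′ ∪ Z. Then ℓ(F) ≤ 3ℓ(F′).

Fix k and a path of length L^k between its ends in the contracted graph. Call a node v of the path *spent* if the path has an edge in δ(S′) for every set S′ with ν_{S′,v} > 0. By parts (a) and (b) of Theorem 2.4, the spent nodes have total potential at most L^k. Every other node v of the path has ν_{S′,v} > 0 for a set S′ that contains the whole path. By part (c), these other nodes lie in one component of F.

If all nodes are spent, then D^k ≤ 2L^k, and we take a^k = b^k = s^k. Otherwise, let a^k be the terminal at which the path enters its first node that is not spent, and let b^k be the terminal at which it leaves the last such node. Here the path starts at s^k and ends at t^k. Then Δ^k ≤ 2L^k. If Δ^k > D^k/2, reset both hubs to s^k. In every case Δ^k ≤ 4L^k, which proves (c). □

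**Theorem 4.2.** *There is an absolute constant C such that every instance of the model in Section 2 satisfies*

$$C\alpha\,R_\Gamma\subseteq P_\Gamma\subseteq R_\Gamma .$$

*Given ℓ ∈ ℝ₊^E and x ∈ R_Γ, a randomized polynomial time algorithm finds an integer z ∈ P_Γ with 𝔼ℓz ≤ Cα ℓx.*

*Proof.* The algorithmic statement gives ρ(ℓ) ≤ Cαℓx for all ℓ ≥ 0. By Theorem 2.1, this implies Cαx ∈ P_Γ. It thus suffices to give the algorithm, and we may assume a metric instance. If Γ = 0, replace all deviations by zero and Γ by 1.

Put ω := ℓx, and let x support the routing f. By LP duality for the maximum in N, there are π, q^k ∈ ℝ₊^E with

$$\hat d^kf^k\le\pi+q^k,\qquad\sum_k\bar d^kf^k+\Gamma\pi+\sum_kq^k\le x .$$

In particular,

$$\sum_k\bar d^kD^k\le\omega,\qquad\Gamma\,\ell\pi+\sum_k\ell q^k\le\omega.\tag6$$

**Classes and hubs.** Choose a positive integer λ = O(log^{3/4}τ) such that the coefficient of ℓ(F) in Theorem 3.2 is at most 2^λ. Partition K into

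$$K_0:=\{k:\Gamma\hat d^k\le1\},\qquad K_j:=\{k:2^{j-1}<\Gamma\hat d^k\le2^j\}\quad(1\le j\le\lambda),\qquad K_{\lambda+1}:=\{k:\Gamma\hat d^k>2^\lambda\}.$$

For 1 ≤ j ≤ λ+1, apply Lemma 4.1 to K_j with

$$w^k=\hat d^k,\qquad\mu=\frac{2^{j-1}}{\lambda+1},\qquad y=\frac{\Gamma\pi}{2^{j-1}},$$

and with q^k/d̂^k in place of q^k. The hypothesis holds because Γd̂^k > 2^{j−1}. The value of Φ is Γℓπ/(λ+1) + Σ_{k∈K_j}ℓq^k, and these values sum to at most ω by (6). We obtain forests F_j and hubs with Δ^k ≤ D^k. Hence ℓ(a^k,b^k) ≤ 2D^k, and

$$\mathbb E\sum_{j=1}^{\lambda+1}2^j\ell(F_j)=O(\lambda\omega),\qquad\mathbb E\sum_{k\notin K_0}(\bar d^k+\hat d^k)\Delta^k=O(\omega).\tag7$$

Since x satisfies (1), Theorem 2.3(a) also gives a forest F₀ on T that connects the ends of all commodities and has ℓ(F₀) ≤ 8ω.

**Connecting the hubs.** Call two trees of the forests F₀, …, F_{λ+1} *adjacent* if the distance between them is at most the length of each of them. Take a spanning forest of this adjacency relation, and realize each of its edges by a shortest connection. Let F* be the union of these connections and all the F_j. After rooting the spanning forest, each connection can be charged to the child tree. Hence ℓ(F*) ≤ 2Σ_jℓ(F_j), and 𝔼ℓ(F*) = O(λω).

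For k ∈ K_j with j ≥ 1, the nodes s^k, t^k, a^k, b^k lie in one component of F*. This is clear if both hubs equal s^k. Otherwise Δ^k ≤ D^k/2. The tree of F₀ containing s^k then has length at least D^k, and the tree of F_j containing the hubs has length at least D^k/2. Their distance is at most D^k/2, so they are adjacent.

**Routing.** Let t := ⌈8α⌉, so that τ^{1/t} ≤ log^{1/8}τ. Apply Theorem 2.2 to the node set of each component of F*, and let H₀ be the union of the spanners. For 1 ≤ j ≤ λ, construct H_j from F_j in the same way. By (7),

$$\mathbb E\Big[\ell(H_0)+\sum_{j=1}^\lambda2^j\ell(H_j)\Big]=O(\omega\log^{7/8}\tau)=O(\alpha\omega).\tag8$$

We install integer capacities separately for four kinds of route sections.

1. Each commodity of K₀ takes a shortest path in H₀. The deviations add at most 1 to the load of any edge. After rounding up, the cost is at most 4tω + 2ℓ(H₀).

2. Each commodity outside K₀ takes shortest paths in H₀ from s^k to a^k and from b^k to t^k. We reserve its full peak demand on them. After rounding up, the cost is at most 4tΣ_k(d̄^k + d̂^k)Δ^k + ℓ(H₀).

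3. Each commodity of K_j, 1 ≤ j ≤ λ, takes a shortest path in H_j from a^k to b^k. The deviations of this class add at most 2^j to the load of any edge. The cost for the class is at most 8tΣ_{k∈K_j}d̄^kD^k + (2^j+1)ℓ(H_j).

4. For k ∈ K_{λ+1} with a^k ≠ b^k, consider the commodity with the same demand values and with ends a^k, b^k. Route it directly from a^k to s^k, then along f^k, and then directly from t^k to b^k. Adding its peak demand to x on these direct edges, for each such k, gives a vector x′ that supports this routing. By (7), 𝔼ℓx′ = O(ω). Apply Theorem 3.2 to x′ and F_{λ+1}. The expected cost is at most O(αω) + 2^λ𝔼ℓ(F_{λ+1}), which is O(αω) by (7).

These sections concatenate to a routing of all commodities, and the sum z of the capacities supports it. By (6), (7) and (8), 𝔼ℓz = O(αω). □

**Corollary 4.3.** *Let c_ℓ be the minimum length of a forest in G that connects the ends of all commodities. The right hand side of a tight RMI satisfies*

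$$\max\{b_\ell,c_\ell\}\le\rho(\ell)\le C\alpha\,(b_\ell+c_\ell).$$

*Moreover, the Γ-robust NLP with static splittable routing has a randomized O(log τ/log log τ)-approximation algorithm.*

*Proof.* The support of an integer solution connects the ends of all commodities, which gives the lower bound. The sum of a minimizer over Q_Γ and the incidence vector of a shortest such forest lies in R_Γ, which gives the upper bound. For the algorithm, minimize the cost over R_Γ using polynomial time separation, and apply Theorem 4.2. □

## 5 Limits of Rounded Inequalities

For a polyhedron Q, its *Chvátal closure* is obtained by adding ax ≥ ⌈β⌉ for every valid inequality ax ≥ β with integer a. Let Q_Γ^{(r)} be the result of r such rounds, starting from Q_Γ. Every rounded RMI is valid for Q_Γ^{(1)}, and Q_Γ^{(1)} ⊆ R_Γ.

The instances below use graphs of large girth, the standard obstruction for spanners. The induction is a protection argument in the spirit of Chvátal, Cook and Hartmann [10].

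**Theorem 5.1.** *For every Γ ≥ 0, there are instances with an arbitrarily large number n of nodes, together with a metric ℓ and a point x ∈ Q_Γ^{(r)}, r = ⌊n^{1/3}⌋, such that ℓx > 0 and*

$$\rho(\ell)\ge\Omega\!\left(\frac{\log n}{\log\log n}\right)\ell x .$$

*In particular, the order of the factor in Theorem 4.2 is optimal for every Γ.*

*Proof.* Let D be a large multiple of 8. By Erdős and Sachs [12], there is a D-regular graph (V₀,E₀) of girth at least 2D+1 with n₀ ≤ D^{2D+1} nodes. Add a node o adjacent to all of V₀. Then n = n₀+1 and D = Ω(log n/log log n). Give the edges of E₀ length 1 and the edges at o length D. For each edge of E₀, introduce a commodity between its ends with d̄ = d̂ = 1/(2D).

Let z be an integer solution, and suppose that m edges of E₀ have positive capacity. Then ℓz ≥ m. The commodity of every other edge of E₀ uses only paths of length at least 2D. Counting nominal traffic gives ℓz ≥ |E₀| − m. Hence

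$$\rho(\ell)\ge|E_0|/2=n_0D/4.\tag9$$

Put s := (D/4)^D/2. Let x⁰ be 2/D on E₀ and zero elsewhere. Direct routing shows that x⁰ ∈ Q_Γ.

*Claim. For every S ⊆ E with |S| ≤ s, some point of P_Γ is at most x⁰ on S.*

Let U be the set of nodes of V₀ that are incident with S, so |U| ≤ 2s. By the girth, a subgraph of (V₀,E₀) of minimum degree greater than D/4 has more than (D/4)^D = 2s nodes. We can therefore order U so that each node has at most D/4 later neighbors in U.

Independently, let each u ∈ U choose a uniformly random parent among its neighbors in V₀ that are not later nodes of U. There are at least 3D/4 choices. Nodes of V₀∖U have parent o. This defines a spanning tree rooted at o that uses no edge of S at o.

For u ∈ U, let m_u be the expected size of the subtree at u. The subtree of a node does not depend on its own choice of parent. Backward induction thus gives

$$m_u\le1+\frac D4\cdot\frac4{3D}\cdot\frac32=\frac32 .$$

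Route all commodities in the tree. The total peak demand at each node is 1, so the size of the subtree below a tree edge is a sufficient integer capacity. The expected capacity of an edge in S ∩ E₀ is at most (4/(3D))(3/2) = 2/D. The expected capacity vector lies in P_Γ, which proves the claim.

We now show by induction that

$$x^r:=x^0+(r/s)\mathbf 1\in Q_\Gamma^{(r)}.$$

Let ax ≥ β be valid for Q_Γ^{(r)}, with a integer. It is valid for P_Γ, so a ≥ 0, and ax ≥ ⌈β⌉ holds on P_Γ. If a has at most s nonzero entries, the claim gives ax^{r+1} ≥ ax⁰ ≥ ⌈β⌉. Otherwise ax^{r+1} ≥ ax^r + 1 ≥ ⌈β⌉. This completes the induction.

For r ≤ s/(2D), we have

$$\ell x^r=n_0+\frac rs\cdot\frac{3n_0D}2\le2n_0 .$$

By (9), ρ(ℓ) ≥ (D/8)ℓx^r. For large D, we have s/(2D) ≥ n^{1/3}. Since the instance has n−1 terminals, the last statement follows as well. □

Theorem 3.7 of [11] asserts that ρ(ℓ) = ⌈b_ℓ⌉ for primitive integer extreme rays of the metric cone. We have not used it, and it needs an additional hypothesis. The path metric of K_{2,3} is such a ray on the complete graph with five nodes. With demand 1/14 between all pairs and no deviations, b_ℓ = 1, whereas connecting the five nodes costs at least 4.

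## 6 Conclusions

For the undirected Γ-robust NLP with one capacity module and static splittable routing, RMIs and connectivity inequalities describe the integer hull within a worst-case factor Θ(log τ/log log τ). The same order holds after adding all rounded RMIs, and after n^{1/3} rounds of Chvátal-Gomory cuts. The upper bound is constructive and independent of Γ and of the demand values.

The constants are large, and we make no claim about computational performance. The lower bound concerns these relaxations and is not a hardness result.

Theorem 3.2 uses only that the load is monotone, subadditive and positively homogeneous, so it holds for static routing under any compact set of nonnegative demand vectors. The budget structure enters in the proof of Theorem 4.2. We leave open whether that theorem extends to all demand polytopes.
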